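# When Is Sign a Remedy? A Homophily Threshold and an All-Depth Law for Signed Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Signed Message Passing (SMP) is a common design for Graph Neural Networks (GNNs) on heterophilic graphs. Liang et al. (2024) argued that, with $C\ge3$ classes, it oversmooths even when every sign is correct, because the class means approach each other geometrically. However, their error bound covers only shallow networks, and it does not separate loss of class information from a change of scale. In this work, we determine the class-mean gap at all depths simultaneously, for $N$ nodes and average degree $d\ge(\frac12+\epsilon)\log N$. The constant $\frac12$ is sharp. We then show that, up to rescaling, SMP oversmooths if the edge homophily is below $(C-2)/(3C-4)$, and keeps the classes separated at arbitrary depth if it is above. In the latter case, the rescaled means at depth of order $\sqrt{Nd}$ follow the exponential of a Gaussian matrix. Finally, we find the optimal decay rate for nonlinear SMP with learned coefficients.

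## 1. Introduction

GNNs compute node embeddings by repeated aggregation over neighborhoods. With many layers, the embeddings of different classes may become hard to tell apart, an effect called oversmoothing (Oono & Suzuki, 2020). SMP tries to prevent it by giving negative coefficients to edges between classes (Bo et al., 2021; Yan et al., 2022).

Liang et al. (2024) examined SMP on a Contextual Stochastic Block Model (CSBM) with edge probabilities $p$ within classes and $q$ between them. Their main result, Theorem 2.4, states that the class means after $K$ layers satisfy
$$\mathbb E\|\bar h_a^{(K)}-\bar h_b^{(K)}\|=\lambda^K\|u_a-u_b\|,\qquad \lambda=\frac{p+q}{p+(C-1)q},\tag{1}$$
where $u_c$ is the feature mean of class $c$.

However, Eq. (1) is a mean-field formula, and it is not exact at finite $N$ (Proposition 2.4). The accompanying concentration bound has additive error of order $K\sqrt{\log N/d}$, which exceeds $\lambda^K$ after $O(\log d)$ layers. Moreover, a shrinking gap is harmless if the spread within each class shrinks equally fast. Lastly, Eq. (1) does not cover learned coefficients.

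This paper makes three contributions:

- **Depth law:** We replace Eq. (1) by an expansion valid for all $K$ at once. It shows exactly when the prediction $\lambda^K$ is accurate, and what happens afterwards.
- **Threshold:** We prove that scale-invariant oversmoothing has a phase transition at homophily $(C-2)/(3C-4)$. Below it, we locate the collapse depth up to $O(1)$ layers.
- **Learned coefficients:** We determine the optimal decay rate over adaptive, nonlinear SMP networks with correct signs.

## 2. Signed Message Passing at Every Depth

This section treats the class means first and the separability of the classes second. Appendix A contains the proofs.

### 2.1. Preliminaries

**Basic terminology.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\circ$ for the entrywise product, and $|M|$ for entrywise absolute values. "Whp" means with probability tending to one as $N\to\infty$, and $\Rightarrow$ denotes convergence in law. We write $Y\asymp_P Y'$ if $Y/Y'$ and $Y'/Y$ are both $O_P(1)$. The letter $\kappa$ denotes constants independent of $N$ and $K$.

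**Setup: (1) Graph and features.** We use the model of Liang et al. (2024).

**Definition 2.1 (Signed CSBM).** There are $C$ classes of $n=N/C$ nodes each, and node $i$ has label $y_i$. Independently for each pair $i<j$, set $A_{ij}=A_{ji}=1$ with probability $p$ if $y_i=y_j$, and $A_{ij}=A_{ji}=-1$ with probability $q$ if $y_i\ne y_j$. All other entries are zero. The rows of $X\in\mathbb R^{N\times f}$ are independent of each other and of $A$, and row $i$ has law $\mathcal N(u_{y_i},\Sigma)$.

Let $U$ be the matrix with rows $u_c$, and let $\bar u$ be their average. Put
$$d=n(p+(C-1)q),\qquad \eta=\frac{np}{d},\qquad g=\frac{nq}{d}=\frac{1-\eta}{C-1},\qquad T=\sqrt{nd}.$$
Thus $\eta$ is the edge homophily ratio. We fix $C\ge3$, $\eta\in(0,1)$, distinct means $u_c$, and $\Sigma\ne0$. Unless stated otherwise, we assume that for some fixed $\epsilon>0$,
$$d\ge(\tfrac12+\epsilon)\log N,\qquad p\to p_0<1,\qquad q\to q_0<1.\tag{2}$$
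We also set $m=1$ if $\bar u\neq0$, and $m=N^{-1/2}$ if $\bar u=0$.

**Setup: (2) Message passing.** Let $d_i=\sum_j|A_{ij}|$, $D=\operatorname{diag}(d_i)$, and $P=D^{-1/2}AD^{-1/2}$, with $(D^{-1/2})_{ii}=0$ at isolated nodes. The embeddings $h_i^{(K)}$ are the rows of $H^{(K)}=P^KX$, and $\bar h_c^{(K)}$ is their average over class $c$. For a given pair of distinct classes $a,b$, write
$$\Delta^{(K)}=\bar h_a^{(K)}-\bar h_b^{(K)},\qquad \delta=e_a-e_b\in\mathbb R^C.$$

**Class-level propagation.** Let $\Lambda\in\mathbb R^{C\times C}$ have diagonal entries $\eta$ and off-diagonal entries $-g$, and let $s$ be its matrix of signs. Let $\Pi$ be the orthogonal projection onto $\mathcal H=\mathbf 1^\perp\subset\mathbb R^C$. Then $\Lambda$ has eigenvalue $\lambda=\eta+g<1$ on $\mathcal H$, and eigenvalue $\mu=2\eta-1<\lambda$ on $\mathbf 1$. Consequently,
$$|\mu|<\lambda\iff \eta>\eta_*:=\frac{C-2}{3C-4}\iff 2p>(C-2)q.$$

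### 2.2. Result 1: The Law of the Class Means

**Gaussian limit objects.** Put $\omega_{cc}=\eta(1-p_0)$, and $\omega_{cc'}=g(1-q_0)$ for $c\ne c'$. Let $\xi$ be a symmetric $C\times C$ matrix with independent centered Gaussian entries on and above the diagonal. Their variances are $2\omega_{cc}$ on the diagonal and $\omega_{cc'}$ off it. Define
$$L(\xi)=s\circ\xi-\tfrac12\big(\operatorname{diag}(\xi\mathbf 1)\Lambda+\Lambda\operatorname{diag}(\xi\mathbf 1)\big),\qquad G=\frac{\Pi L(\xi)|_{\mathcal H}}{\lambda},\qquad \zeta=\frac{\Pi L(\xi)\mathbf 1}{\mu-\lambda}.$$

**Theoretical result.**

**Theorem 2.2 (All-depth law of SMP).** *There exist a deterministic $\lambda_N$, random symmetric operators $Z_N,G_N$ on $\mathcal H$, and random $U_N,\mu_N,\zeta_N,\bar u_N$, none depending on $K$, $a$ or $b$, such that whp, for all $K\ge0$,*
$$\Delta^{(K)}=\lambda_N^K\,\delta^\top Z_N\,e^{(K/T)G_N}U_N+\frac{\mu_N^K}{T}(\delta^\top\zeta_N)\,\bar u_N+R_K,\qquad \|R_K\|\le\Big(\frac{\kappa}{\sqrt d}\Big)^{K+1}.\tag{3}$$
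*The second term, and all claims about it, are omitted when $\mu=0$. Moreover:*

1. *$Z_N\to I$ and $U_N\to\Pi U$ in probability.*
2. *$(G_N,\zeta_N,\sqrt N(\bar u_N-\bar u))\Rightarrow(G,\zeta,\upsilon)$, where $\upsilon\sim\mathcal N(0,\Sigma)$ is independent of $\xi$.*
3. *$\lambda_N=\lambda+O(1/d)$ and $\mu_N=\mu+O_P(1/d)$. If $d=o(N)$, then*
$$\lambda_N=\lambda+\frac{1-\lambda^2+o(1)}{\lambda d},\qquad \mu_N=\mu+\frac{1-\mu^2+o_P(1)}{\mu d}.$$

Eq. (3) contains three effects that Eq. (1) misses. The rate is shifted at order $1/d$. The repeated eigenvalue $\lambda$ splits at order $1/T$. Finally, the overall feature mean leaks into the gap and decays at its own rate.

**Corollary 2.3 (Range of the mean-field formula).** *Let $K=K_N$ be deterministic.*

1. *Suppose $d=o(N)$ and $\eta\ne\eta_*$. Then $\|\Delta^{(K)}\|/(\lambda^K\|u_a-u_b\|)\to1$ in probability if and only if $K=o(d)$ and $m|\mu|^K=o(\lambda^KT)$.*
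2. *If $\eta>\eta_*$ and $K/T\to t<\infty$, then $\lambda_N^{-K}\Delta^{(K)}\Rightarrow\delta^\top e^{tG}\Pi U$.*

For fixed $K$, the gap is bounded in $L^2$, so Theorem 2.2 also gives Eq. (1) in the limit $N\to\infty$. It further implies that whp $\Delta^{(K)}\to0$ as $K\to\infty$. The next result shows that this needs the density in Eq. (2), and that Eq. (1) cannot be an exact identity.

**Proposition 2.4 (Sharpness of the density).** *If $1\le d\le(\frac12-\epsilon)\log N$, then whp $\liminf_{K\to\infty}\|\Delta^{(K)}\|>0$. Also, for any fixed $n\ge2$ and $p,q\in(0,1)$, we have $\liminf_{K\to\infty}\mathbb E\|\Delta^{(K)}\|>0$.*

### 2.3. Result 2: A Homophily Threshold for Oversmoothing

**Separability score.** Let $(\sigma_c^{(K)})^2=\frac1n\sum_{y_i=c}\|h_i^{(K)}-\bar h_c^{(K)}\|^2$, and define
$$z^{(K)}=\frac{2\|\Delta^{(K)}\|}{\sigma_a^{(K)}+\sigma_b^{(K)}}.$$
This is the score of Wu et al. (2023), which Liang et al. (2024) examine by simulation, here written for vector features. Rescaling the embeddings does not change it.

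**Theoretical result.**

**Theorem 2.5 (Phase transition of SMP).**

1. *Let $\eta>\eta_*$. For every deterministic sequence $K=K_N\ge2$, however fast it grows, $z^{(K)}\asymp_P\sqrt d$. Assigning each node to the nearest $\bar h_c^{(K)}$ misclassifies an $O_P(1/d)$ fraction of the nodes. If the $u_c$ are not collinear, both statements hold uniformly over all $K\ge2$.*
2. *Let $\eta<\eta_*$, and put*
$$K_*=\frac{\log(\sqrt d/m)}{\log(|\mu|/\lambda)}.$$
*For deterministic $2\le K\le K_*$, we have $z^{(K)}\asymp_P\min\{\sqrt d,(|\mu|/\lambda)^{K_*-K}\}$. For every $j_N\to\infty$, we have $\sup_{K\ge K_*+j_N}z^{(K)}\to0$ in probability. Finally, $\lim_{K\to\infty}z^{(K)}\asymp_PN^{-1/2}$.*

Above the threshold, the decay of the gap therefore leaves the classes separated. Since $\eta_*<1/3$, homophily $1/3$ suffices for any number of classes. The three-class simulation of Liang et al. (2024) has $\eta=3/23<1/5=\eta_*$, which agrees with the collapse they observe.

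Part 2 concerns the Euclidean score. It does not rule out a readout that first removes the dominant feature direction.

## 3. Signed Message Passing with Learned Coefficients

We now extend the decay of the gap to networks that choose their coefficients, as in the aggregation step of FAGCN (Bo et al., 2021).

**Definition 3.1 (Admissible network).** An admissible network has $H^{(0)}=X$ and
$$H^{(k)}=\phi_k\big((\alpha_k\circ P)H^{(k-1)}W_k\big).$$
Here $\alpha_k\in[0,1]^{N\times N}$, $\|W_k\|\le1$, and $\phi_k$ is an entrywise 1-Lipschitz map with $\phi_k(0)=0$. All of these may depend on the graph, features and labels.

For a matrix $M$, let $\rho(M)$ be the maximum of $\|\alpha\circ M\|$ over all $\alpha$ with entries in $[0,1]$.

**Theorem 3.2 (Optimal rate of learned SMP).** *Whp, every admissible network satisfies $\|\Delta^{(K)}\|\le\kappa\rho(P)^K$ for all $K$, and*
$$\limsup_{K\to\infty}\Big(\sup_{\text{networks}}\|\Delta^{(K)}\|\Big)^{1/K}=\rho(P)=\rho(\Lambda)+O(d^{-1/2}).$$
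*If $\eta\le\eta_*$, then $\rho(\Lambda)=1-\eta$. If $\eta>\eta_*$, then $\rho(\Lambda)\le(1+\lambda)/2<1$, with equality for even $C$.*

Learning the coefficients can thus slow the exponential decay but cannot stop it.

## 4. Related Work

**Analysis of signed message passing.** The closest work is Liang et al. (2024), from which we take the model and the rate $\lambda$. Choi et al. (2024) compute one-layer expectations under sign errors and discuss convergence through spectral radii. J. Wang et al. (2025) prove that a clipped signed dynamics polarizes on structurally balanced complete graphs. Unlike these works, we control the realized gap and the within-class spread at every depth.

**Oversmoothing analysis.** Wu et al. (2023) compare gap and variance on the unsigned two-class CSBM. R. Wang et al. (2024) and Chen et al. (2026) give multi-class guarantees for unsigned convolutions with the top eigenvector removed. At fixed homophily, those guarantees require $K=O(\sqrt d)$, well below the depths $d$ and $\sqrt{Nd}$ at which the shift and the splitting in Eq. (3) matter.

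The principle that the dominant eigenspace governs normalized embeddings appears in Di Giovanni et al. (2023) and Roth & Liebig (2023). The layerwise contraction argument in Theorem 3.2 follows Oono & Suzuki (2020); our addition is the exact rate.

**Spectra of random graphs.** Cucuringu et al. (2021) study the population spectrum and concentration of signed Laplacians. The threshold $\frac12\log N$, and the separate treatment of low-degree nodes, come from the work of Hoffman et al. (2021) on Erdős–Rényi graphs.

Shifts and Gaussian fluctuations of outlier eigenvalues go back to Füredi & Komlós (1981); see Tang (2018) for dense block models. Knowles & Yin (2014) describe repeated outliers of deformed Wigner matrices by a small random matrix. Fan et al. (2025) treat normalized Laplacians with nonnegative mean and degrees above a high power of $\log N$. We need a repeated outlier of a signed normalized matrix at logarithmic degree, and prove the required estimate directly.

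## 5. Conclusion

We obtained the class-mean gap of SMP at all depths and found that its decay destroys separability only below a homophily threshold. We also determined the slowest decay that learned coefficients can achieve. At $\eta=\eta_*$, Theorems 2.2 and 3.2 still apply, but we have not determined the limiting score. Unequal class sizes and incorrect signs also remain open.

## A. Proofs

Let $\mathbf 1_c$ be the indicator of class $c$, and put $V=n^{-1/2}(\mathbf 1_1,\dots,\mathbf 1_C)$ and $\bar P=V\Lambda V^\top$. Then $\mathbb EA=d\bar P-pI$, and the matrix of class means is $\bar H^{(K)}=n^{-1/2}V^\top H^{(K)}$. Write $X=\sqrt n\,VU+\Xi$. Whp $\|X\|_F\le\kappa\sqrt n$. Note also that $d=O(T)$.

We write $\|\cdot\|_r$ for the $\ell^r$ norm and its operator norm. We use three published results.

- **Spectral bound** (Lei & Rinaldo, 2015, Theorem 5.2). Let $B$ be the adjacency matrix of a graph on $N$ nodes with independent edges of probability at most $d'/N$, where $d'\ge c\log N$ and $c>0$. For each $t>0$, we have $\|B-\mathbb EB\|\le\kappa(c,t)\sqrt{d'}$ with probability at least $1-N^{-t}$.
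- **Efron–Stein** (Boucheron et al., 2013, Theorem 3.1). If $Y$ is a function of independent Bernoulli$(p_e)$ variables, then $\mathbb E|Y-\mathbb EY|^2\le\sum_ep_e(1-p_e)\mathbb E|Y^+-Y^-|^2$. Here $Y^+$ and $Y^-$ are its values with variable $e$ set to $1$ and $0$.
- **Riesz–Thorin.** For $2\le r\le\infty$, we have $\|M\|_r\le\|M\|_2^{2/r}\|M\|_\infty^{1-2/r}$.

### A.1. Concentration of the Propagation Matrix

Fix a small $c_0\in(0,\frac12)$. Call node $i$ *light* if $d_i<c_0d$, and let $S$ consist of the light nodes and their neighbors. Put
$$\tilde d_i=\max(d_i,c_0d),\qquad F_i=\sqrt{d/\tilde d_i},\qquad F=\operatorname{diag}(F_i),\qquad \tilde P=FAF/d.$$
Taylor's theorem for non-light nodes, and $|d_i-d|\ge d/2$ for light nodes, give
$$F_i\le\kappa,\qquad |F_i-1|\le\kappa\frac{|d_i-d|}{d},\qquad \Big|F_i-1+\frac{d_i-d}{2d}\Big|\le\kappa\frac{(d_i-d)^2}{d^2}.\tag{4}$$
Let $\Omega$ be the event that $\max_id_i\le\kappa_0d$ and that both $\|A-d\bar P\|$ and $\||A|-d|\bar P|\|$ are at most $\kappa_0\sqrt d$.

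**Lemma A.1.** *For suitable $c_0,\kappa_0,\epsilon'>0$ and all $r\in[2,\infty]$:*

1. *$\mathbb P(\Omega^c)=O(N^{-10})$. On $\Omega$,*
$$\sum_i(d_i-d)^2\le\kappa Nd,\qquad\|(F-I)V\|\le\kappa d^{-1/2},\qquad\|\tilde P-\bar P\|_r\le\kappa d^{-1/r}.$$
2. *$|S|/N=O_P(T^{-1-2\epsilon'})$, and whp $\|P-\tilde P\|_r\le\kappa d^{-1/r}$.*
3. *Whp, $\|P-\bar P\|_r$ and $\||P|-|\bar P|\|_r$ are at most $\kappa d^{-1/r}$.*

*Proof.* (1) Apply the spectral bound separately to the positive and negative edges, and the Chernoff bound to the degrees. This gives the probability estimate.

The vector $(d_i-d)_i$ equals $(|A|-d|\bar P|)\mathbf 1$. This gives the first inequality, and Eq. (4) gives the second. Since $\tilde P=F\bar PF+F(A/d-\bar P)F$, the third holds for $r=2$. It holds for $r=\infty$ because the absolute row sums of $\tilde P$ and $\bar P$ are bounded. Riesz–Thorin gives the remaining $r$.

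(2) The number of neighbors of a node outside a given set of at most three nodes, which includes the node itself, has mean in $[d-3,d]$. By the Chernoff bound, this number is below $c_0d$ with probability at most
$$\ell=e^3\exp\{-d(1-c_0\log(e/c_0))\}.$$
By Eq. (2), we can choose $c_0$ and $\epsilon'\in(0,\frac12)$ so that $d^2\ell\le N^{-1/2-\epsilon'}$ for large $N$. Then $\mathbb E|S|/N\le(1+c_0d)\ell\le(Nd)^{-1/2-\epsilon'}$.

The expected number of paths of length one or two with both ends light is at most $N(d+d^2)\ell^2\to0$. So whp $P-\tilde P$ is supported on vertex-disjoint stars with light centers and non-light leaves. On the star at $i$, its entries have modulus at most $(d_ic_0d)^{-1/2}$. That star therefore has spectral norm at most $(c_0d)^{-1/2}$ and absolute row sums at most $1$. Interpolate again.

(3) Combine (1) and (2). The same arguments apply to $|A|$. ∎

### A.2. Linearization of the Resolvent

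Let $\Gamma$ consist of fixed disjoint circles around the nonzero members of $\{\lambda,\mu\}$. Take them small enough that each closed disc contains exactly one point of $\{0,\lambda,\mu\}$. For $z\in\Gamma$,
$$(z-\bar P)^{-1}=z^{-1}(I-VV^\top)+V(z-\Lambda)^{-1}V^\top$$
has bounded norm on every $\ell^r$. For fixed $r<\infty$ and large $N$, a Neumann series gives
$$\sup_{z\in\Gamma}\|(z-M)^{-1}-(z-\bar P)^{-1}\|_r\le\kappa d^{-1/r}.\tag{5}$$
This holds for $M=\tilde P$ on $\Omega$, and for $M=P$ whp.

Define $(\xi_N)_{cc'}=T^{-1}\mathbf 1_c^\top(|A|-\mathbb E|A|)\mathbf 1_{c'}$ and $L_N=L(\xi_N)$. The entries of $\xi_N$ on and above the diagonal are independent, centered and rescaled binomials. Hence $\xi_N\Rightarrow\xi$.

**Lemma A.2.** *There are deterministic continuous functions $\beta_1,\beta_2$ on $\Gamma$, depending on $N$, such that*
$$V^\top(z-P)^{-1}V=\beta_1(z)\Pi+\beta_2(z)(I-\Pi)+T^{-1}(z-\Lambda)^{-1}L_N(z-\Lambda)^{-1}+E(z),$$
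*where $\int_\Gamma\|E(z)\|\,|dz|=o_P(1/T)$.*

*Proof.* Let $\Psi(z)=V^\top(z-\tilde P)^{-1}V$ on $\Omega$, and $\Psi(z)=0$ otherwise. The law of the graph and the event $\Omega$ are invariant under node permutations that permute the classes. Therefore $\mathbb E\Psi(z)$ commutes with all permutation matrices, and has the form $\beta_1\Pi+\beta_2(I-\Pi)$.

Fix $z\in\Gamma$ and classes $c,c'$, and put
$$Y=\big[\Psi(z)-T^{-1}(z-\Lambda)^{-1}L_N(z-\Lambda)^{-1}\big]_{cc'}.$$
We first show that $\mathbb E|Y-\mathbb EY|^2\le\kappa/(dT^2)$.

**Changing one edge.** Let superscripts $\pm$ indicate that $e=\{i,j\}$ is present or absent. Suppose both graphs lie in $\Omega$. Put $x=(z-\tilde P^+)^{-1}\mathbf 1_c$ and $x'=(z-\tilde P^-)^{-1}\mathbf 1_{c'}$. We have
$$d(\tilde P^+-\tilde P^-)=F^+(A^+-A^-)F^-+F^+A^+(F^+-F^-)+(F^+-F^-)A^-F^-.$$
The resolvent identity then gives
$$T^2(\Psi^+-\Psi^-)_{cc'}=s_{y_iy_j}\big(F_i^+F_j^-x_ix'_j+F_j^+F_i^-x_jx'_i\big)-\sum_{k\in e}\big[\gamma_k(\tilde P^+x)_kx'_k+\gamma'_kx_k(\tilde P^-x')_k\big],\tag{6}$$
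where
$$\gamma_k=d\Big(\sqrt{\tilde d_k^+/\tilde d_k^-}-1\Big),\qquad\gamma_k'=d\Big(1-\sqrt{\tilde d_k^-/\tilde d_k^+}\Big).$$
As in Eq. (4), both numbers are bounded and lie within $\kappa(|d_k^--d|+1)/d$ of $\frac12$.

On the right of Eq. (6), replace $F^\pm$ by $I$, replace $\gamma_k,\gamma'_k$ by $\frac12$, and replace $\tilde P^\pm$ by $\bar P$, including inside $x$ and $x'$. Adding $e$ increases $\xi_N$ by $T^{-1}(e_{y_i}e_{y_j}^\top+e_{y_j}e_{y_i}^\top)$. By the definition of $L$, the new expression is therefore exactly $T^2$ times the increment of the term subtracted in $Y$.

To bound the replacement error, define $\varepsilon_k=0$ off $\Omega$, and on $\Omega$ let
$$\varepsilon_k=\frac{|d_k-d|+1}{d}+\sum_{l=1}^C\Big|\big[\big((z-\tilde P)^{-1}-(z-\bar P)^{-1}\big)\mathbf 1_l\big]_k\Big|.$$
Since $M(z-M)^{-1}=z(z-M)^{-1}-I$, this also controls the errors in $\tilde P^+x$ and $\tilde P^-x'$. Each term of Eq. (6) is a bounded scalar times two vector entries, and the replacement entries are bounded. Hence
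$$|Y^+-Y^-|^2\le\kappa T^{-4}\sum_{k\in e}(\phi_k^++\phi_k^-),\qquad\phi_k:=\varepsilon_k^2+\varepsilon_k^4.$$
Lemma A.1(1), together with Eq. (5) for $r=2$ and $r=4$, gives $\sum_k\phi_k\le\kappa N/d$.

**Summing over edges.** Since $\phi_k\ge0$,
$$p_e(1-p_e)\,\mathbb E(\phi_k^++\phi_k^-)\le\mathbb E\big[(|A_{ij}|+p_e)\phi_k\big].$$
The cases just considered thus contribute at most
$$\kappa T^{-4}\,\mathbb E\sum_k(d_k+d)\phi_k\le\kappa NT^{-4}\le\frac{\kappa}{dT^2}$$
to the Efron–Stein sum. In the other cases $|Y^+-Y^-|\le\kappa$, and $p_e(1-p_e)\mathbb P(A^\pm\notin\Omega)\le\mathbb P(\Omega^c)$. These contribute $O(N^{-8})$.

This proves the variance bound, uniformly in $z$. As $\mathbb EL_N=0$, Fubini's theorem and Markov's inequality give the lemma for $\Psi$.

**Restoring the light nodes.** The matrix $P-\tilde P$ is supported on $S\times S$, and whp has norm at most $1$. For $M\in\{P,\tilde P\}$, Eq. (5) and Hölder's inequality bound the Euclidean norm of $(z-M)^{-1}\mathbf 1_c$ on $S$ by $\kappa|S|^{1/2-1/r}N^{1/r}$. By the resolvent identity, whp
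$$\sup_{z\in\Gamma}\|V^\top(z-P)^{-1}V-\Psi(z)\|\le\kappa(|S|/N)^{1-2/r}.$$
Choose $r$ with $(1+2\epsilon')(1-2/r)>1$. By Lemma A.1(2), the right side is $o_P(1/T)$. ∎

### A.3. Proof of Theorem 2.2

We need one more elementary estimate.

**Lemma A.3.** *For fixed $w\in\mathbb R^{C\times C}$, let $Y_i(w)=\sum_j(|A_{ij}|-\mathbb E|A_{ij}|)w_{y_iy_j}$. Then $\mathbb EY_i(w)^4=O(d^2)$, and for every class $c$,*
$$\frac1n\sum_{y_i=c}Y_i(w)=O_P\big(\sqrt{d/N}\big),\qquad\frac1{nd}\sum_{y_i=c}Y_i(w)^2\to\sum_{l}\omega_{cl}w_{cl}^2\quad\text{in probability}.$$

*Proof.* The first two claims are moment bounds for sums of independent, bounded, centered variables. The last average has the stated limiting mean. For $i\ne j$, the sums $Y_i,Y_j$ share only one centered edge variable, so expanding the squares gives $\operatorname{Cov}(Y_i^2,Y_j^2)=O(1)$. The variance of the average is therefore $O(1/n+1/d^2)$. ∎

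Taking $w\equiv1$ gives $\mathbb E(d_i-d)^4=O(d^2)$.

*Proof of Theorem 2.2.* We work on the whp events above. Statements about $\mu$ are skipped if $\mu=0$.

By Lemma A.1 and Weyl's inequality, $P$ has $C-1$ eigenvalues near $\lambda$, one near $\mu$, and the rest near $0$, each within $\kappa d^{-1/2}$. Let $Q_\lambda,Q_\mu,Q_0$ be the corresponding spectral projections. Integrating Eq. (5) gives
$$\|Q_\lambda-V\Pi V^\top\|+\|Q_\mu-V(I-\Pi)V^\top\|\le\kappa d^{-1/2}.\tag{7}$$
We split $\Delta^{(K)}=n^{-1/2}\delta^\top V^\top P^KX$ along these projections. Since $\|Q_0V\|$ and $\|Q_0P\|$ are $O(d^{-1/2})$, the $Q_0$ part satisfies the bound claimed for $R_K$.

**The eigenvalues near $\lambda$.** For $j=0,1$, let $B_j=\Pi V^\top P^jQ_\lambda V|_{\mathcal H}$. Multiply the expansion in Lemma A.2 by $z^j$ and integrate around $\lambda$. This gives deterministic real numbers $b_0,b_1$ with
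$$B_0=b_0I+o_P(1/T),\qquad B_1=b_1I+T^{-1}\Pi L_N|_{\mathcal H}+o_P(1/T).$$
By Eq. (7), $b_0\to1$ and $b_1\to\lambda$.

Set $\lambda_N=b_1/b_0$ and $Z_N=B_0^{1/2}$. The map $\mathcal O=Q_\lambda VZ_N^{-1}$ is an isometry from $\mathcal H$ onto the range of $Q_\lambda$. It satisfies $\Pi V^\top\mathcal O=Z_N$ and
$$B:=\mathcal O^\top P\mathcal O=Z_N^{-1}B_1Z_N^{-1}=\lambda_NI+T^{-1}\Pi L_N|_{\mathcal H}+o_P(1/T).$$
Define $G_N=T\log(B/\lambda_N)$ and $U_N=n^{-1/2}\mathcal O^\top X$. The $Q_\lambda$ part equals $\delta^\top Z_NB^KU_N$, which is exactly the first term of Eq. (3). Furthermore,
$$G_N=\lambda^{-1}\Pi L_N|_{\mathcal H}+o_P(1),\qquad U_N=\mathcal O^\top VU+O_P(n^{-1/2})\to\Pi U.$$

**The eigenvalue near $\mu$.** Call it $\mu_N$. By Eq. (7), we can choose its unit eigenvector $\varphi$, as a function of the graph, so that $\varphi^\top\mathbf 1/\sqrt N\to1$. Set
$$\zeta_N=T\,\Pi V^\top Q_\mu V\mathbf 1=T(\Pi V^\top\varphi)\frac{\varphi^\top\mathbf 1}{\sqrt n},\qquad\bar u_N=\frac{\varphi^\top X}{\varphi^\top\mathbf 1}.$$
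The $Q_\mu$ part is then exactly the second term of Eq. (3).

Integrating Lemma A.2 around $\mu$ gives $\zeta_N=\Pi L_N\mathbf 1/(\mu-\lambda)+o_P(1)$. In particular, $\Pi V^\top\varphi=O_P(1/T)$. Since $U=\mathbf 1\bar u+\Pi U$,
$$\varphi^\top X=(\varphi^\top\mathbf 1)\bar u+O_P(d^{-1/2})+\varphi^\top\Xi.$$
The last term has law $\mathcal N(0,\Sigma)$ and is independent of the graph. This proves Eq. (3) and claims 1 and 2.

**The shifts.** Let $\theta\in\{\lambda,\mu\}$ be nonzero, and write $\theta_N$ for $\lambda_N$ or $\mu_N$ accordingly. Take a unit vector $x$ with $\Lambda x=\theta x$, and put
$$v=Vx,\qquad\psi=(D/d)^{1/2}v,\qquad\chi=(P-\theta)\psi,\qquad\chi_0=(A-\theta D)v/d.$$
By Lemma A.1(1), $\|\psi-v\|\to0$.

With $w_{cl}=s_{cl}x_l-\theta x_c$, we have $d\sqrt n\,(\chi_0)_i=Y_i(w)+O(d/N)$. Lemma A.3 yields
$$\|V^\top\chi_0\|=O_P(1/T),\qquad d\|\chi_0\|^2\to\beta:=\sum_{c,l}\omega_{cl}w_{cl}^2.$$
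In particular, $\psi^\top(P-\theta)\psi=v^\top\chi_0=O_P(1/T)$.

At non-light nodes, $\chi_i=F_i(\chi_0)_i$. Eq. (4) and the fourth-moment bounds give $\mathbb E\|(F-I)\chi_0\|^2=O(d^{-2})$. At light nodes, the entries of both vectors are $O(n^{-1/2})$, and $|S|/N=o_P(1/d)$. Thus $\|\chi-\chi_0\|=o_P(d^{-1/2})$.

It follows that $\|P\chi\|\le\|\bar P\chi\|+\|P-\bar P\|\|\chi\|=o_P(d^{-1/2})$, and hence also $\|Q_\theta\chi\|=o_P(d^{-1/2})$.

Put $\psi'=(I-Q_\theta)\psi$ and $\chi'=(I-Q_\theta)\chi=(P-\theta)\psi'$. Then $(P-\theta)(\psi'+\chi'/\theta)=P\chi'/\theta$. The operator $P-\theta$ has bounded inverse on the range of $I-Q_\theta$, so $\psi'=-\chi'/\theta+o_P(d^{-1/2})$. Therefore
$$\psi'^\top(P-\theta)\psi'=-\frac{\beta+o_P(1)}{\theta d}.$$
All eigenvalues of $P$ near $\theta$ equal $\theta_N+O_P(1/T)$. Splitting $\psi=Q_\theta\psi+\psi'$ now gives
$$O_P(1/T)=(\theta_N-\theta)\|Q_\theta\psi\|^2-\frac{\beta+o_P(1)}{\theta d},$$
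where $\|Q_\theta\psi\|\to1$. Hence $\theta_N-\theta=O_P(1/d)$.

If $d=o(N)$, then $1/T=o(1/d)$, and $\omega=|\Lambda|$ is doubly stochastic. In that case $\beta=1-2\theta x^\top\Lambda x+\theta^2=1-\theta^2$, which proves claim 3. ∎

### A.4. Proofs of Corollary 2.3 and Proposition 2.4

Let $\hat\lambda=\lambda_Ne^{\lambda_{\max}(G_N)/T}$, the largest eigenvalue of $B$.

**Lemma A.4.** *The matrix $G$ has a density on the symmetric operators on $\mathcal H$, and $\delta^\top\zeta$ has positive variance. If $\eta>\eta_*$, then $\|\Delta^{(K)}\|\asymp_P\hat\lambda^K$ along every deterministic sequence $K$. If also $\operatorname{rank}\Pi U\ge2$, this holds uniformly in $K$.*

*Proof.* For $x\in\mathcal H$,
$$x^\top L(\xi)x=(1-\lambda)\sum_c\xi_{cc}x_c^2-\sum_{c<l}\xi_{cl}\big(2x_cx_l+\lambda x_c^2+\lambda x_l^2\big).$$
As $\lambda<1$, the forms multiplying the entries of $\xi$ span all quadratic forms. So $G$ has a density. The coefficient of $\xi_{aa}$ in $\delta^\top L(\xi)\mathbf 1$ is $1-(\lambda+\mu)/2>0$, which gives the second claim.

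Now let $\eta>\eta_*$. Define
$$J_N(t)=\|\delta^\top Z_Ne^{t(G_N-\lambda_{\max}(G_N))}U_N\|,\qquad J(t)=\|\delta^\top e^{t(G-\lambda_{\max}(G))}\Pi U\|,$$
and extend both to $t=\infty$ by continuity. Since $|\mu|<\lambda$, Eq. (3) gives
$$\sup_K\big|\,\|\Delta^{(K)}\|/\hat\lambda^K-J_N(K/T)\big|\to0\quad\text{in probability}.$$
The top eigenvalue of $G$ is almost surely simple. By continuous mapping, $J_N\Rightarrow J$ in the uniform norm on $[0,\infty]$. Passing to subsequences on which $K/T$ converges, it suffices to show that $J(t)>0$ almost surely for each $t$, and that $\min_tJ(t)>0$ almost surely when the rank is at least two.

We have $J(0)=\|u_a-u_b\|>0$. The law of $G$ is absolutely continuous with respect to a rotation-invariant Gaussian law. Its top eigenvector therefore almost surely avoids any given hyperplane, so $J(\infty)>0$.

For $0<t<\infty$, $J(t)=0$ exactly when $e^{tG}$ lies in
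$$\mathcal M=\{M\succ0:\delta^\top M\Pi U=0\}.$$
The map $M\mapsto M\delta$ from symmetric operators to $\mathcal H$ is onto. So $\mathcal M$ is an open subset of a subspace of codimension $\operatorname{rank}\Pi U\ge1$, and its smooth image $t^{-1}\log\mathcal M$ is a null set. If the codimension is at least two, the image of $(0,\infty)\times\mathcal M$ under $(t,M)\mapsto t^{-1}\log M$ is also null. Then $J$ almost surely has no zero on the compact set $[0,\infty]$. ∎

*Proof of Corollary 2.3.* Part 2 follows directly from Theorem 2.2.

For part 1, pass to a subsequence on which $K/d\to\tau$ and $m|\mu|^K/(\lambda^KT)\to\tau'$, with $\tau,\tau'\in[0,\infty]$. We show that the ratio tends to one exactly when $\tau=\tau'=0$.

Suppose $\tau<\infty$. Then $K/T\to0$. After division by $\lambda^K$, the first term of Eq. (3) converges to $e^{\tau(\lambda^{-2}-1)}(u_a-u_b)$, and the remainder vanishes. If $\tau'=0$, the second term vanishes too, and the limiting ratio is one exactly when $\tau=0$. If $\tau'>0$, note that $|\delta^\top\zeta_N|\,\|\bar u_N\|/m$ converges in law to an almost surely positive, unbounded variable. The ratio then exceeds $2$ with probability bounded away from zero.

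Suppose $\tau=\infty$. If $\eta>\eta_*$, the ratio is $\asymp_P(\hat\lambda/\lambda)^K$ by Lemma A.4, and this diverges by Theorem 2.2(3). If $\eta<\eta_*$, the second term has norm $\asymp_Pm|\mu_N|^K/T$. Since $K/\log N\to\infty$, it dominates $\lambda^K$ and the other two terms. The ratio diverges again. ∎

*Proof of Proposition 2.4.* Suppose some connected component is a single edge inside class $a$. Its indicator $v$ satisfies $Pv=v$. Since $P$ is symmetric with $\|P\|\le1$, the vectors $P^K(\mathbf 1_a-\mathbf 1_b)$ converge along even $K$ and along odd $K$.

Each limit $\psi$ satisfies $v^\top\psi=2$, so $\psi\ne0$. Given the graph, $\psi^\top X/n$ is Gaussian with nonzero covariance, and hence almost surely nonzero. Therefore $\liminf_K\|\Delta^{(K)}\|>0$.

Such a component exists with positive probability, so Fatou's lemma gives the second claim. For the first, the number of such components has mean $(1+o(1))\,n\eta de^{-2d}/2\to\infty$. Two overlapping pairs cannot both be components. For disjoint pairs, the joint probability is $(1-p)^{-4}=1+o(1)$ times the product. Chebyshev's inequality shows that such a component exists whp. ∎

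### A.5. Proof of Theorem 2.5

Let $\nu_K=n^{-1/2}\|H^{(K)}\|_F$.

**Lemma A.5.** *Whp, $\kappa^{-1}\nu_K\le\sqrt d\,\sigma_c^{(K)}\le\kappa\nu_K$ for all $K\ge2$ and all $c$.*

*Proof.* **Upper bound.** By Cauchy–Schwarz, $\nu_K^2\le\nu_{K-1}\nu_{K+1}$. Also $\nu_1\ge\lambda\|\Pi U\|_F-o_P(1)$, and whp $\nu_0\le\kappa$. Hence whp $\nu_K\le\nu_{K-1}\le\kappa\nu_K$ for all $K\ge1$.

Put $H_\perp^{(K)}=(I-VV^\top)H^{(K)}$. This equals $(I-VV^\top)(P-\bar P)H^{(K-1)}$, so
$$\sigma_c^{(K)}\le n^{-1/2}\|H_\perp^{(K)}\|_F\le\kappa\nu_K/\sqrt d\qquad(K\ge1).\tag{8}$$

**One layer on a class-constant input.** Fix $x\in\mathbb R^C$, and let $v=\sqrt n\,Vx$ and $W=A/d-\bar P$. Then
$$\tilde Pv=F\bar Pv+FWv+F\bar P(F-I)v+FW(F-I)v.$$
By Lemma A.1(1), the last term has norm $O(\sqrt n/d)$, and the third is class-constant up to an error of that size. By Eq. (4) and the fourth-moment bounds, the first two sum to
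$$\bar Pv-\frac{D-dI}{2d}\bar Pv+Wv$$
up to an error of norm $O_P(\sqrt n/d)$. The vector $(P-\tilde P)v$ has bounded entries and is supported on $S$, so its norm is $o_P(\sqrt{n/d})$.

Thus $Pv$ is the sum of a class-constant vector, the vector $Y(w)/d$ with $w_{cl}=s_{cl}x_l-\frac12(\Lambda x)_c$, and an error of norm $o_P(\sqrt{n/d})$. By Lemma A.3, $d$ times the empirical variance of $Pv$ on class $c$ converges in probability to
$$\Theta_c(x)=\sum_l\omega_{cl}\big(s_{cl}x_l-\tfrac12(\Lambda x)_c\big)^2.$$
Both are quadratic forms in $x$, so the convergence is uniform on the unit sphere.

If $\Theta_c(x)=0$, then $s_{cl}x_l=\frac12(\Lambda x)_c$ for all $l$. Averaging with weights $|\Lambda_{cl}|$ gives $(\Lambda x)_c=0$, and then $x=0$. So $\Theta_c$ is positive definite.

**Lower bound.** For $K\ge2$,
$$H^{(K)}=\sqrt n\,PV\bar H^{(K-1)}+(P-\bar P)H_\perp^{(K-1)}.$$
By Eq. (8), $\|\bar H^{(K-1)}\|_F\ge\nu_{K-1}/2$. Apply the previous step to each column of the first term, and Eq. (8) to the second. This gives
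$$\sigma_c^{(K)}\ge\frac{\nu_{K-1}}{\kappa\sqrt d}-\frac{\kappa\nu_{K-1}}{d},$$
which suffices because $\nu_{K-1}\ge\nu_K$. ∎

*Proof of Theorem 2.5.* By Lemma A.5, whp $z^{(K)}$ is within constant factors of $\sqrt d\,\|\Delta^{(K)}\|/\nu_K$ for all $K\ge2$. The spectral decomposition in Section A.3 gives
$$\nu_K^2=\|B^KU_N\|_F^2+\mu_N^{2K}\frac{\|\varphi^\top X\|^2}{n}+O\big((\kappa/\sqrt d)^{2K}\big),\tag{9}$$
where the middle term is absent if $\mu=0$. Otherwise, both $\|\varphi^\top X\|/\sqrt n$ and $\|\bar u_N\|$ are $\asymp_Pm$.

(1) Here $\|P\|=\hat\lambda$ whp, so $\|\Delta^{(K)}\|/\sqrt2\le\nu_K\le\kappa\hat\lambda^K$. Lemma A.4 gives $z^{(K)}\asymp_P\sqrt d$.

A misclassified node is at least half the smallest class-mean gap away from its own class mean. By Markov's inequality, the fraction of such nodes is at most
$$\frac{4\max_c(\sigma_c^{(K)})^2}{\min_{c\ne l}\|\bar h_c^{(K)}-\bar h_l^{(K)}\|^2}=O_P(1/d).$$
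Non-collinearity means $\operatorname{rank}\Pi U\ge2$, and then Lemma A.4 makes both estimates uniform in $K$.

(2) We have $K_*=O(\log N)$, which is both $O(d)$ and $o(T)$. So for $K\le K_*$,
$$\lambda_N^K\asymp\lambda^K,\qquad|\mu_N|^K\asymp_P|\mu|^K,\qquad e^{(K/T)G_N}\to I.$$
In this range the second term of Eq. (3) is $O_P(\lambda^K\sqrt d/T)$. Hence $\|\Delta^{(K)}\|\asymp_P\lambda^K$, while Eq. (9) gives $\nu_K\asymp_P\lambda^K+m|\mu|^K$. Since $m(|\mu|/\lambda)^{K_*}=\sqrt d$, the first claim follows.

Uniformly over $K\ge K_*$, Eqs. (3) and (9) give
$$z^{(K)}\le O_P(1)\Big[\frac{\sqrt d}{m}\Big(\frac{\hat\lambda}{|\mu_N|}\Big)^{K}+\frac{\sqrt d}{T}\Big]=O_P(1)\Big[\Big(\frac{\hat\lambda}{|\mu_N|}\Big)^{K-K_*}+N^{-1/2}\Big].$$
As $\hat\lambda/|\mu_N|\to\lambda/|\mu|<1$, the second claim follows.

Finally, whp $\mu_N^{-K}H^{(K)}\to\varphi\varphi^\top X\neq0$ as $K\to\infty$. So $z^{(K)}$ converges, and its limit is within constant factors of $\sqrt d\,|\delta^\top\zeta_N|/T$. By Lemma A.4, this is $\asymp_PN^{-1/2}$. ∎

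### A.6. Proof of Theorem 3.2

*Proof.* **The value of $\rho$.** To maximize $x^\top(\alpha\circ M)x'$ over $\alpha$, keep exactly the positive summands. Hence
$$\rho(M)=\max_{\|x\|,\|x'\|\le1}\tfrac12\big(x^\top Mx'+|x|^\top|M||x'|\big).\tag{10}$$
By Lemma A.1(3), whp $|\rho(P)-\rho(\bar P)|\le\kappa d^{-1/2}$.

Class-constant vectors show that $\rho(\bar P)\ge\rho(\Lambda)$. Conversely, given $x,x'$ of norm at most one, put $t=V^\top|x|$ and $t'=V^\top|x'|$. These also have norm at most one. The vectors $V^\top x$ and $V^\top x'$ lie in the boxes $\prod_c[-t_c,t_c]$ and $\prod_c[-t'_c,t'_c]$. A bilinear form on two boxes is maximized at a pair of vertices, whose absolute values are $t$ and $t'$. So Eq. (10) gives $\rho(\bar P)\le\rho(\Lambda)$.

Eq. (10) also gives $\rho(\Lambda)\le\frac12(1+\max\{\lambda,|\mu|\})$. If $\eta\le\eta_*$, the pair $x=-x'=\mathbf 1/\sqrt C$ attains this bound, which equals $1-\eta$. If $\eta>\eta_*$ and $C$ is even, it is attained by $x=x'\in\mathcal H$ with entries $\pm C^{-1/2}$.

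**Upper bound.** Each layer multiplies the Frobenius norm by at most $\rho(P)$. Therefore
$$\|\Delta^{(K)}\|\le\sqrt{2/n}\,\rho(P)^K\|X\|_F\le\kappa\rho(P)^K.$$

**Lower bound.** Choose, as a function of the graph, $M=\alpha\circ P$ with $\|M\|=\rho(P)$. Let $Q$ be the top eigenprojection of $M^\top M$. Almost surely $QX$ has a nonzero column; normalize it to a unit vector $\psi$. Then
$$\rho(P)=\|M\psi\|\le\big\||P||\psi|\big\|\le\big\|V^\top|\psi|\big\|+o(1).$$
Since $\rho(P)\ge\lambda-o(1)$, it follows that
$$(V^\top|P||\psi|)_a\ge\min(\eta,g)\,\big\|V^\top|\psi|\big\|-o(1)>0.$$
So there are nodes $i,j$ with $y_i=a$ and $P_{ij}\psi_j\ne0$.

Use identity activations and weight matrices. Apply $k$ pairs of layers $M,M^\top$, which are admissible because $P$ is symmetric. Then apply one layer that keeps only the entry $P_{ij}$. As $k\to\infty$,
$$\rho(P)^{-2k}\Delta^{(2k+1)}\to n^{-1}P_{ij}(QX)_j\ne0.$$
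The rate $\rho(P)$ is therefore attained. ∎
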